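# An Asymptotically Tight Variance Bound and a Sharp SNR Threshold for the Underdetermined Sparse Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimation with prescribed bias from $M$ noisy linear measurements of an $S$-sparse vector in $\mathbb R^N$. We derive a lower variance bound that holds for every admissible system matrix and is never smaller than the bound of Schmutzhard et al. For random underdetermined matrices, we show that it is asymptotically tight in two regimes. When $N$ is superpolynomial in $M$ and $S\log N=o(M)$, the minimum variance passes at an explicit, sharp SNR threshold from its value without sparsity information to its value with known support. When $N$ lies between $M^r$ and $M^{r+1}$, we obtain the minimum variance for the means of thresholding-type estimators in closed form. The earlier bound can be smaller by an unbounded factor.

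**Index Terms.** Sparse linear model, compressed sensing, Barankin bound, threshold effect, RKHS.

## I. Introduction

Consider the sparse linear model (SLM)
$$y=Hx+\mathbf n,\qquad x\in\mathcal X_S=\{x\in\mathbb R^N:\|x\|_0\le S\},\qquad \mathbf n\sim\mathcal N(0,\sigma^2I).$$
The matrix $H=(h_1\cdots h_N)\in\mathbb R^{M\times N}$ is known and satisfies $\operatorname{spark}(H)>S$. We write $\mathcal V_K$ for the span of the columns indexed by $K$. Our object is the Barankin bound $V_\gamma(x_0)$, the smallest variance at $x_0$ of an estimator whose mean is $\gamma(x)$ for all $x\in\mathcal X_S$.

The Cramér–Rao bound (CRB) for the SLM was found in [3], and unbiased estimation with $H=I$ was treated in [4]. Schmutzhard, Jung, Hlawatsch, Ben-Haim, and Eldar [1] proved, for every $K$ of size $S$, that
$$V_\gamma(x_0)\ge L^K_\gamma=e^{-\operatorname{dist}^2(Hx_0,\mathcal V_K)/\sigma^2}\big[C_K+\gamma^2(x_K)\big]-\gamma^2(x_0).\tag{1}$$
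Here $x_K$ is supported on $K$, $Hx_K$ is the projection of $Hx_0$ onto $\mathcal V_K$, and $C_K$ is the CRB at $x_K$ for known support $K$. Their theorem maximizes (1) over $K$ and sums over the components of the estimator. In [2], the same authors computed $V_\gamma(x_0)$ for $H=I$. For general $H$, their explicit bounds are again damped CRBs for a single support. We know of no published bound that has been shown to be tight for compressed sensing matrices.

When $N\gg M$, the mean on $\mathcal X_S$ also fixes many high-order derivatives in directions transverse to $\mathcal V_K$. We use this to obtain three results.

- Theorem 1 gives a lower bound that dominates (1) for all $H$, $S$, and $\gamma$, together with a dimension-free estimate of its error.
- Theorem 2 determines $V_\gamma(x_0)$ asymptotically for random $H$ and superpolynomial $N$, simultaneously for the means of all estimators with bounded Lipschitz constant. If the $S$ nonzero entries have magnitude $\xi$, there is a sharp threshold at
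$$\frac{\xi^2}{\sigma^2}=\frac{\log N}{\log\big(M/(S\log N)\big)}.$$
Below it, sparsity gives no variance reduction. Above it, sparsity is as useful as knowing the support. Unequal magnitudes are covered as well.
- Theorem 3 evaluates $V_\gamma(x_0)$ for polynomial $N$. The formula of [2] for $H=I$ is the first step of a staircase in $\log N/\log M$.

The power-series description of the reproducing kernel Hilbert space (RKHS) follows [2]. The duality in Section IV-A is classical for ridge functions [6]. A related staircase, also governed by the dimensions of spaces of spherical harmonics, occurs for random feature models [7].

Sections II and III collect the tools. Section IV derives the bound, and Sections V and VI prove its tightness. Section VII gives numerical values.

## II. Basic Concepts

The variance of a vector estimator is the sum of the variances of its components, so we consider scalar estimators $g(y)$. We write $v(g)$ for the variance at $x_0$ and abbreviate $V_\gamma=V_\gamma(x_0)$. We assume that some estimator with mean $\gamma$ has $v(g)<\infty$, since otherwise there is nothing to bound.

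Dividing $x$ and $y$ by $\sigma$, we take $\sigma=1$. Since the projection of $y$ onto the range of $H$ is sufficient, we also take $\operatorname{rank}H=M$. Put $a=Hx_0$. Fix $K_0\supseteq\operatorname{supp}(x_0)$ of size $S$, and let $P_0$ be the orthogonal projection onto $\mathcal V_{K_0}$. The Euclidean norm is $|\cdot|$, and $[n]=\{1,\dots,n\}$.

Errors will be measured by
$$\mathcal E(g)=\mathsf E_{x_0}|\nabla g(y)|^2,$$
which is infinite if $g$ has no square-integrable weak gradient. It is at most the squared Lipschitz constant of $g$, and it equals $v(g)$ for linear $g$.

## III. The RKHS Framework

Let $\mathcal F$ be the Bargmann space [5] of entire functions on $\mathbb C^d$ with real Taylor coefficients and
$$\|F\|^2=\sum_p\frac{(\partial^pF(0))^2}{p!}=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz<\infty .$$
This is the RKHS with kernel $e^{z^Tz'}$. The dimension $d$ will be clear from the context.

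A *form* is a homogeneous polynomial. Forms of different degrees are orthogonal. Multiplication by $u^Tz$ is adjoint to the directional derivative $\partial_u$, and hence $\sum_i\|\partial_iF\|^2=n\|F\|^2$ for a form of degree $n$.

For real $b$, put $\|F\|_b=\|F(b+\cdot)\|$ and $e_b(z)=\exp(b^Tz-|b|^2/2)$. Then
$$\|F\|_b=\|Fe_b\|,\tag{2}$$
$$\|F(U\,\cdot)\|\le\|F\|\quad\text{for every real matrix with }\|U\|_2\le1,\tag{3}$$
$$\|F_1F_2\|\le\|F_1(\sqrt\alpha\,\cdot)\|\,\|F_2(\sqrt{\alpha'}\,\cdot)\|\quad\text{if }\alpha,\alpha'>1,\ \tfrac1\alpha+\tfrac1{\alpha'}=1.\tag{4}$$
Identity (2) is a change of variables. For (3), a form $\langle T,z^{\otimes n}\rangle$ with symmetric $T$ has squared norm $n!|T|^2$, and $U^{\otimes n}$ is a contraction. The Wick product inequality (4), cf. [8], is (3) applied to $F_1(\sqrt\alpha z_1)F_2(\sqrt{\alpha'}z_2)$ and the isometry $z\mapsto(z/\sqrt\alpha,z/\sqrt{\alpha'})$.

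To an estimator $g$ we attach its *extended mean* $G(\mu)=\mathsf E\,g(\mu+\mathbf n)$, $\mu\in\mathbb R^M$. By the Hermite expansion, $g\mapsto G$ is an isometry from $L^2(\mathcal N(a,I))$ onto $\{G:\|G\|_a<\infty\}$. If $G_n$ is the part of degree $n$ of $G(a+\cdot)$, then
$$v(g)=\sum_{n\ge1}\|G_n\|^2\le\sum_n n\|G_n\|^2=\sum_i\|\partial_iG\|_a^2=\mathcal E(g).\tag{5}$$
The bias constraint reads $G(Hx)=\gamma(x)$ on $\mathcal X_S$. For any such $G$, (2) gives
$$V_\gamma+\gamma^2(x_0)=\min\big\{\|Ge_a-F\|^2:\ F\in\mathcal F,\ F=0\text{ on }H\mathcal X_S\big\}.\tag{6}$$

The function $G\circ P_0$ is determined by $\gamma$. The remainder $G_\perp=G-G\circ P_0$ vanishes on $\mathcal V_{K_0}$, which contains $a$. It is therefore orthogonal to $G\circ P_0$ with respect to $\|\cdot\|_a$, degree by degree. With $\gamma_\perp(x)=G_\perp(Hx)$, it follows that
$$V_\gamma=O_\gamma+V_{\gamma_\perp},\qquad O_\gamma=\|G\circ P_0\|_a^2-\gamma^2(x_0).\tag{7}$$
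The *oracle variance* $O_\gamma$ is the minimum variance when the support $K_0$ is known.

## IV. A Lower Bound Using Transverse Derivatives

### A. Derivatives Fixed by the Bias Constraint

Let $r_t$ be the supremum of all $n$ such that no nonzero form of degree $n$ vanishes on $H\mathcal X_t$. In particular, $r_0=0$. A form of degree $n$ vanishes on $H\mathcal X_t$ exactly when it is orthogonal to all products
$$\prod_j(h_j^T\mu)^{p_j},\qquad |p|=n,\quad\|p\|_0\le t.\tag{8}$$
These products therefore span all forms of degree $n$ whenever $n\le r_t$. We have $r_1\ge1$, and splitting a monomial into $t$ factors shows that $r_t\ge tr_1$.

For almost every $H$ and all integers $m\ge1$ and $1\le q\le t$, we claim that
$$q\binom{\lceil M/q\rceil+m-1}{m}\le N\quad\Longrightarrow\quad r_t\ge m(t-q+1).\tag{9}$$
The spanning property means that one of finitely many polynomials in $H$ is nonzero, so one example suffices. Split the $M$ coordinates into $q$ groups of size at most $\lceil M/q\rceil$. In each group's coordinate subspace, place columns on which no nonzero form of degree $m$ on that subspace vanishes. The hypothesis provides enough columns.

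Every form of degree at most $m$ in one group's variables is then a combination of powers of single functions $h_j^T\mu$. A monomial of degree $m(t-q+1)$ with group degrees $n_i$ splits into $\sum_i\lceil n_i/m\rceil<t+1$ such factors. This proves (9).

Now let $U=(u_1\cdots u_d)$ be an $M\times d$ matrix, and define
$$\Lambda(U)=\Big\{p\in\mathbb N_0^d:\ \sum_{i:\,u_i\notin\mathcal V_T}p_i\le r_{S-|T|}\ \text{ for some }T\subseteq[N],\ |T|\le S\Big\}.$$
For $p\in\Lambda(U)$, expand the factors with $u_i\in\mathcal V_T$ in the columns indexed by $T$, and expand the product of the others by (8). This gives
$$\prod_i(u_i^T\mu)^{p_i}=\sum_{\|p'\|_0\le S}c_{p'}\prod_j(h_j^T\mu)^{p'_j},$$
and hence
$$\partial^p[G(Uz)]_{z=0}=\sum_{\|p'\|_0\le S}c_{p'}\,\partial^{p'}\gamma(0).\tag{10}$$
All derivatives on the right are taken within $\mathcal X_S$.

### B. The Lower Bound

Assume $\|U\|_2\le1$. Put $b=U^\dagger a$, $a_\perp=a-Ub$, and $\beta=e^{-|a_\perp|^2/2}$. Since $U^Ta_\perp=0$, relations (2) and (3) yield
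$$\|G\|_a=\|G(Ub+\cdot)\,e_{a_\perp}\|\ge\beta\,\|G(U\cdot)\|_b=\beta\,\|G(U\cdot)\,e_b\|.$$
Keeping only the Taylor coefficients in $\Lambda(U)$, we obtain
$$v(g)\ge B^U_\gamma:=\beta^2\sum_{p\in\Lambda(U)}\frac{\big(\partial^p[G(Uz)e_b(z)]_{z=0}\big)^2}{p!}-\gamma^2(x_0).\tag{11}$$
The set $\Lambda(U)$ is closed under decreasing the entries of $p$. By Leibniz's rule and (10), $B^U_\gamma$ depends on the estimator only through $\gamma$. Subtracting a constant $c$ does not change a variance, so
$$B^*_\gamma=\sup_{\|U\|_2\le1,\ c\in\mathbb R}B^U_{\gamma-c}$$
is also a lower bound.

If the columns of $U$ are an orthonormal basis of $\mathcal V_K$, then $\Lambda(U)$ contains every multi-index. In that case $B^U_\gamma=\beta^2\|G(U\cdot)\|_b^2-\gamma^2(x_0)$. Retaining the terms of degrees zero and one in the expansion about $b$ gives exactly $L^K_\gamma$. For $K=K_0$, the full expression equals $O_\gamma$.

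### C. The Error of the Bound

Fix $T$ with $|T|\le S$. Put $R=r_{S-|T|}$ and $\lambda=\operatorname{dist}^2(a,\mathcal V_T)$, and suppose that $\lambda<R+1$. Take $g$ with $\mathcal E(g)<\infty$, and subtract a constant so that $\gamma(x_0)=0$.

Let $U$ be an orthogonal matrix whose first $|T|$ columns span $\mathcal V_T$. Decompose $F=G(U\cdot)e_b=\sum_nF_n$ by the degree in the remaining variables, and set $f_n=\|F_n\|$. Then
$$v(g)=\sum_nf_n^2,\qquad B^U_\gamma\ge\sum_{n\le R}f_n^2.$$
We have $(\partial_i-b_i)F=e_b\,\partial_i[G(U\cdot)]$ and $\sum_{i>|T|}b_i^2=\lambda$. By (5) and the triangle inequality,
$$\mathcal E(g)\ge\sum_{n\ge1}\sum_{i>|T|}\|\partial_iF_n-b_iF_{n-1}\|^2\ge\sum_{n>\lambda}\big(\sqrt n f_n-\sqrt\lambda f_{n-1}\big)^2.$$
Each term of the last sum is at least $(n-\sqrt{n\lambda})f_n^2-(\sqrt{n\lambda}-\lambda)f_{n-1}^2$. After collecting terms, the coefficient of $f_n^2$ for $n>\lambda$ is
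$$(\sqrt n-\sqrt\lambda)^2-\sqrt\lambda(\sqrt{n+1}-\sqrt n)\ge(\sqrt n-\sqrt\lambda)^2-\tfrac12.$$
For $n=\lfloor\lambda\rfloor$, the coefficient is at least $-\frac12$. Hence
$$\sum_{n>\lambda}(\sqrt n-\sqrt\lambda)^2f_n^2\le\mathcal E(g)+\tfrac12v(g)\le\tfrac32\mathcal E(g).$$
This bounds $\sum_{n>R}f_n^2$ and completes the proof of our first result.

**Theorem 1.** *Every estimator $g$ with mean $\gamma$ on $\mathcal X_S$ satisfies*
$$v(g)\ge V_\gamma\ge B^*_\gamma\ge\max\Big\{O_\gamma,\ \max_{|K|=S}L^K_\gamma\Big\}.$$
*A vector estimator therefore has variance at least $\sum_kB^*_{\gamma_k}$. Moreover, if $\mathcal E(g)<\infty$, $|T|\le S$, and $\operatorname{dist}^2(a,\mathcal V_T)<r_{S-|T|}+1$, then*
$$v(g)-B^*_\gamma\le\frac{3\,\mathcal E(g)}{2\big(\sqrt{r_{S-|T|}+1}-\operatorname{dist}(a,\mathcal V_T)\big)^2}.\tag{12}$$

For a linear mean $\gamma(x)=w^THx$, the bound takes a simple form. Put $w_\perp=w-P_0w$ and $\kappa=\|H_{K_0}\|_2^2$. If $w_\perp\ne0$, apply (11) to $\gamma_\perp$ with $U=(H_{K_0}/\sqrt\kappa,\ w_\perp/|w_\perp|)$.

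The term with index $(p,1)$ equals $|w_\perp|^2\prod_l\Pr\{\mathrm{Poi}(\kappa x_{0,l}^2)=p_l\}$, where $\mathrm{Poi}$ denotes a Poisson variable. This index belongs to $\Lambda(U)$ whenever some $p_l<r_1$, as the choice $T=K_0\setminus\{l\}$ shows. Together with (7), this gives the following.

**Corollary.** *For $\gamma(x)=w^THx$,*
$$V_\gamma\ge|P_0w|^2+|w_\perp|^2\Big(1-\prod_{l\in K_0}\Pr\{\mathrm{Poi}(\kappa x_{0,l}^2)\ge r_1\}\Big).\tag{13}$$

## V. A Sharp Threshold for Random System Matrices

From now on, the columns of $H$ are independent and uniform on the unit sphere, and $M\to\infty$. The quantities $N$, $S$, and $x_0$ are deterministic and may depend on $M$. Since $r_t$ is invariant under column scaling, (9) holds almost surely. We label the columns so that $K_0=[S]$ and the magnitudes $\xi_l=|x_{0,l}|$ are nondecreasing.

Upper bounds on $V_\gamma$ require functions that vanish on $H\mathcal X_S$. The next two subsections allow us to find them by counting dimensions.

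### A. Reduction to Orthogonal Blocks

Let $S'\in\{S,S+1\}$. Denote the smallest and largest singular values of $H_{[S']}$ by $\omega$ and $\sqrt\kappa$. Both tend to one in probability when $S=o(M)$ [9].

Write $\mathbb R^d=E_1\oplus\dots\oplus E_{S'}$, where the blocks are orthogonal, $\dim E_l=d_l\ge3$, and $d\le M-S'$. Independently of $H$, draw independent uniform unit vectors $v_l\in E_l$. Let $\zeta_l$ be functions of $H_{[S']}$ with $|\zeta_l|\le\omega$.

The map $Z_0:\mathcal V_{[S']}\to\mathbb R^d$ defined by $Z_0h_l=\zeta_lv_l$ is a contraction. Extend it to $\mathbb R^M$ as $Z=(Z_0,\ (I-Z_0Z_0^T)^{1/2},\ 0)$, using an orthonormal basis that depends only on $H_{[S']}$. Then
$$ZZ^T=I,\qquad Zh_l=\zeta_lv_l\quad(l\le S').\tag{14}$$
Given $H_{[S']}$ and the $v_l$, rotation invariance shows that the law of $(Zh_j)_{j>S'}$ does not depend on $Z$. Thus *the vectors $Zh_j$, $j>S'$, are jointly independent of the $v_l$.*

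### B. Averaging over Rotations

We use the following facts on spherical harmonics [10]. The forms of degree $n$ on $E_l$ are the orthogonal sum of the spaces
$$\mathcal Y_{n,k}=|z|^{2j}\cdot\{\text{harmonic forms of degree }k\},\qquad n=k+2j.$$
Each is irreducible under the orthogonal group. With $D_k=\binom{d_l+k-1}{k}$ and $D_k=0$ for $k<0$,
$$\dim\mathcal Y_{n,k}=D_k-D_{k-2}\ge\binom{d_l+k-2}{k}.$$
The Laplacian $\Delta$ maps $\mathcal Y_{n,k}$ to $\mathcal Y_{n-2,k}$, and $|z|^2\Delta$ acts on $\mathcal Y_{n,k}$ as the scalar $2j(2j+2k+d_l-2)$.

Regard the relative squared norms of the components of $(v_l^Tz)^n$ as a probability law for $j$. This law does not depend on $v_l$. On $\mathcal Y_{n,k}$, we have $\|\Delta^iF\|^2\ge(2d_l)^i\,i!\binom ji\|F\|^2$. On the other hand, $\|\Delta^i(v_l^Tz)^n\|^2\le n^{2i}\|(v_l^Tz)^n\|^2$. Therefore $\mathsf E\binom ji\le(n^2/2d_l)^i/i!$, and summation over $i$ gives
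$$\mathsf E\,2^j\le\exp(n^2/2d_l).\tag{15}$$

A *type* is a list $\tau=(n_l,k_l)_{l\le S'}$. Put $\mathcal Y_\tau=\bigotimes_l\mathcal Y_{n_l,k_l}$, and let $\psi_\tau$ be the component of $\prod_l(v_l^Tz)^{n_l}$ in $\mathcal Y_\tau$. The second-moment operator of each tensor factor of $\psi_\tau$ is symmetric and commutes with the orthogonal group, so it is scalar. By independence, the same holds for $\psi_\tau$.

Consequently, let $\mathcal A\subseteq\mathcal Y_\tau$ be a subspace that depends only on $(Zh_j)_{j>S'}$, and let $P_{\mathcal A}$ be the orthogonal projection onto it. Averaging over the $v_l$ gives
$$\mathsf E_v\|\psi_\tau-P_{\mathcal A}\psi_\tau\|^2=\frac{\operatorname{codim}\mathcal A}{\dim\mathcal Y_\tau}\,\|\psi_\tau\|^2.\tag{16}$$

### C. Below the Threshold

For the rest of this section, assume that
$$S\log N=o(M),\qquad\log(2S)\log M=o(\log N).\tag{17}$$
For $1\le t\le S$, define
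$$\chi_t=\frac M{t\log N},\qquad\rho_t=\frac{\log N}{\log\chi_t},\qquad\theta=\min_{1\le t\le S}\frac{\xi_t^2}{\rho_t}.\tag{18}$$
Uniformly in $t$, we have $\chi_t\to\infty$ and $\rho_1\le\rho_t=o(\log N)$. Also, $\log(2S)=o(\rho_1)$.

Fix $\epsilon\in(0,1)$ and put $\delta=\epsilon/8$. All estimates below hold for large $M$. The positive constants $c,C$ depend only on $\epsilon$ and may change from line to line.

Suppose $\theta\le1-\epsilon$, and let $t$ attain the minimum in (18). In (9), take $q=\lceil\delta t\rceil$ and $m=\lfloor(1-\delta)\rho_t\rfloor$. Since $M/(qm)=O(\chi_t\log\chi_t)$,
$$q\binom{\lceil M/q\rceil+m-1}{m}\le S\Big(e+\frac{eM}{qm}\Big)^m\le N^{1-\delta+o(1)}.$$
Hence $r_t\ge(1-3\delta)t\rho_t$. For $T=[S]\setminus[t]$, with probability tending to one,
$$\operatorname{dist}^2(a,\mathcal V_T)\le\kappa t\xi_t^2\le(1-7\delta)t\rho_t.$$
Thus (12) yields, for every $g$,
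$$v(g)-B^*_\gamma\le C\,\mathcal E(g)/\rho_1.\tag{19}$$

### D. Above the Threshold

Suppose $\theta\ge1+\epsilon$. We construct a function $\Psi$ that is close to one near $a$ and vanishes on $\mathcal V_K$ for every $K\ne K_0$ of size $S$.

*Choice of blocks.* Take $S'=S$ and $d_l=\lceil M/(l\log^2\chi_l)\rceil$. Comparison with an integral gives
$$\sum_ld_l\le S+\frac M{\log^2\chi_1}+\frac M{\log\chi_S}=o(M).$$
Moreover, $d_l/\rho_l\ge\chi_l/\log\chi_l\to\infty$. Put
$$\alpha=1+\delta,\qquad\lambda_l=(1+3\delta)\rho_l,\qquad\zeta_l=\frac{\sqrt{\alpha\lambda_l}}{x_{0,l}},\qquad a'=\sum_l\sqrt{\lambda_l}\,v_l .$$
Since $\zeta_l^2\le\alpha(1+3\delta)/(1+\epsilon)<1$, the event $\max_l|\zeta_l|\le\omega$ has probability tending to one. Outside it, replace all $\zeta_l$ by $\omega$. On this event, (14) gives $Za=\sqrt\alpha\,a'$.

*Typical types.* Let $e_{a',\tau}$ be the component of $e_{a'}$ in $\mathcal Y_\tau$. The numbers $\|e_{a',\tau}\|^2$ form a deterministic probability law on types, under which $n_l\sim\mathrm{Poi}(\lambda_l)$. Call $\tau$ *typical* if $n_l\le2\lambda_l$ and $k_l\ge(1+2\delta)\rho_l$ for all $l$.

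By Chernoff's bound, $n_l$ lies outside $[(1+\frac52\delta)\rho_l,\,2\lambda_l]$ with probability at most $e^{-c\rho_l}$. For $n_l$ in this interval, (15) gives
$$\Pr\{j_l\ge\delta\rho_l/4\mid n_l\}\le2^{-\delta\rho_l/4}e^{2\lambda_l^2/d_l}\le e^{-c\rho_l}.$$
Since $\log(2S)=o(\rho_1)$, the atypical types have total mass at most $e^{-c\rho_1}$.

For a typical type, put $m_l=\lceil(1+2\delta)\rho_l\rceil$. Then $k_l\ge m_l$, so
$$\dim\mathcal Y_{n_l,k_l}\ge\binom{d_l+m_l-2}{m_l}\ge(d_l/m_l)^{m_l}\ge N^{1+\delta}.\tag{20}$$

*Counting constraints.* Fix a typical $\tau$ and a support $K\ne K_0$. Put $J=K_0\setminus K$ and $t=|J|=|K\setminus K_0|$. Write $z_J$ for the component of $z$ in $\bigoplus_{l\in J}E_l$.

By (14), the columns indexed by $K\cap K_0$ contribute nothing to these blocks. Hence every $z\in Z\mathcal V_K$ satisfies
$$z_J\in\mathcal W_K:=\operatorname{span}\{(Zh_j)_J:\ j\in K\setminus K_0\}.$$
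The space $\mathcal W_K$ has dimension at most $t$ and does not involve the $v_l$.

Require that $F\in\mathcal Y_\tau$ vanish at all $z$ with $z_J\in\mathcal W_K$. Restricted to $\mathcal W_K$, the elements of $\bigotimes_{l\in J}\mathcal Y_{n_l,k_l}$ are forms of degree $n_J=\sum_{l\in J}n_l$ in at most $t$ variables. They span a space of dimension at most $2^{n_J+t}\le N^{\delta t/2}$, because $\lambda_l=o(\log N)$. By (20), the number of linear conditions imposed on $F$ is at most
$$N^{\delta t/2}\prod_{l\notin J}\dim\mathcal Y_{n_l,k_l}\le N^{-(1+\delta/2)t}\dim\mathcal Y_\tau.$$
There are at most $(SN)^t$ supports with a given $t$. The subspace $\mathcal A_\tau$ defined by all these conditions therefore satisfies
$$\frac{\operatorname{codim}\mathcal A_\tau}{\dim\mathcal Y_\tau}\le\sum_{t\ge1}(SN^{-\delta/2})^t\le N^{-\delta/3}.$$

Set $F=\sum_{\tau\text{ typical}}P_{\mathcal A_\tau}e_{a',\tau}$. This function vanishes on $Z\mathcal V_K$ for all $K\ne K_0$. By (16),
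$$\mathsf E\|e_{a'}-F\|^2\le e^{-c\rho_1}+N^{-\delta/3}.$$
Define $\Psi(\mu)=(F/e_{a'})(Z\mu/\sqrt\alpha)$. Then $\Psi$ vanishes on every $\mathcal V_K$ with $K\ne K_0$. By (2), (3), and Markov's inequality, there is $c_0=c_0(\epsilon)>0$ such that, with probability tending to one,
$$\|(1-\Psi)(a+\sqrt\alpha\,\cdot)\|\le\|e_{a'}-F\|\le e^{-c_0\rho_1}.\tag{21}$$

*Modifying an estimator.* On this event, take any $g$ with $\mathcal E(g)<\infty$. Let $\alpha'=\alpha/(\alpha-1)$, and let $Q$ be the Taylor polynomial of $G_\perp$ at $a$ of degree $D=\lfloor c_0\rho_1/\log\alpha'\rfloor$.

Like $G_\perp$, the polynomial $Q$ vanishes on $\mathcal V_{K_0}$. Thus $Q\Psi$ vanishes on all of $H\mathcal X_S$, and $G_\perp-Q\Psi$ still represents $\gamma_\perp$. Relations (4), (5), and (21) give
$$\sqrt{V_{\gamma_\perp}}\le\|G_\perp-Q\|_a+\|Q(1-\Psi)\|_a\le\sqrt{\mathcal E(g)}\Big(\frac1{\sqrt{D+1}}+(\alpha')^{D/2}e^{-c_0\rho_1}\Big).$$
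Hence $V_{\gamma_\perp}\le C\mathcal E(g)/\rho_1$. Together with (7), (19), and Theorem 1, this proves our main result.

**Theorem 2.** *Let $H$ have independent columns uniform on the unit sphere. Assume (17), and define $\theta$ and $\rho_1$ by (18), so that $\rho_1\to\infty$. For every $\epsilon\in(0,1)$ there is a constant $C$ such that, with probability tending to one, the following holds simultaneously for all estimators $g$ with $\mathcal E(g)<\infty$. The estimator may depend on $H$, and $\gamma$ denotes its mean on $\mathcal X_S$.*

*(a) If $\theta\le1-\epsilon$, then*
$$v(g)-C\mathcal E(g)/\rho_1\le B^*_\gamma\le V_\gamma\le v(g).$$

*(b) If $\theta\ge1+\epsilon$, then*
$$O_\gamma\le B^*_\gamma\le V_\gamma\le O_\gamma+C\mathcal E(g)/\rho_1.$$

For $H=I$, it was suggested in [1] that established estimators might be improved without changing their mean. Part (a) shows that, in the present setting and below the threshold, no estimator with bounded Lipschitz constant admits a nonvanishing improvement of this kind.

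To compare with (1), take the matched filter $g=h_k^Ty$ with $k\notin K_0$, for which $v(g)=\mathcal E(g)=1$. Here $L^{K_0}_\gamma=O_\gamma=|P_0h_k|^2\to0$. For $K\ne K_0$, put $s=\operatorname{dist}(a,\mathcal V_K)$. Since $C_K\le1$ and $|\gamma(x_K)-\gamma(x_0)|\le s$, we have $L^K_\gamma\le(1+2s^2)e^{-s^2}$ once $s^2\ge\log2$.

The restricted isometry constant of order $2S$ tends to zero when $S\log N=o(M)$ [9], so $s^2\ge\xi_1^2/2$ for all these $K$ with probability tending to one. Throughout the range $1\ll\xi_1^2\le(1-\epsilon)\rho_1$, we therefore have, in probability,
$$\max_KL^K_\gamma\to0,\qquad\text{whereas}\qquad B^*_\gamma\to1\quad\text{and}\quad V_\gamma\to1.$$

## VI. Special Case: Polynomially Many Columns

We keep the random matrix model but replace (17). Fix an integer $r\ge1$, put $A=S+|x_0|^2$, and assume that
$$N\ge\binom{M+r-1}{r},\qquad NA^{2r+2}=o(M^{r+1}).\tag{22}$$
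For fixed $S$ and bounded $x_0$, the second condition is simply $N=o(M^{r+1})$. By (9), $r_1\ge r$ almost surely. The two conditions together imply $A^4=o(M)$.

Consider $g=\eta(h_k^Ty)$ with $k\notin K_0$, where $\eta$ is a fixed measurable function of at most polynomial growth. This includes hard and soft thresholding. Label $k=S'=S+1$, and write
$$\phi(s)=\mathsf E\,\eta(s+\mathcal N(0,1))=\sum_{m\ge0}\eta_m\frac{s^m}{\sqrt{m!}}.$$
Then $G(\mu)=\phi(h_k^T\mu)$. For $p\in\mathbb N_0^{S'}$, define
$$W_p=\eta_{p_k}^2\prod_{l\le S}\Pr\{\mathrm{Poi}(x_{0,l}^2)=p_l\},\qquad\Lambda_r=\Big\{p:\sum_{l\le S'}\min(p_l,r)\le rS\Big\},$$
and put $X=\sum_{p\in\Lambda_r}W_p$. We show that $V_\gamma+\gamma^2(x_0)=X+o_P(1)$.

*Preliminaries.* Second moments give $h_k^Ta=o_P(1)$ and $\|H_{[S']}^TH_{[S']}-I\|_2=O_P(A/\sqrt M)$. In particular, $\gamma(x_0)\to\eta_0$.

Both $(V_\gamma+\gamma^2(x_0))^{1/2}$ and $(B^U_\gamma+\gamma^2(x_0))^{1/2}$ are seminorms of $G$ bounded by $\|G\|_a$. By dominated convergence, truncating $\phi$ at degree $D$ changes them, and $X^{1/2}$, by at most $(\sum_{m>D}\eta_m^2)^{1/2}+o_P(1)$. We may therefore assume that $\phi$ is a polynomial.

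Suppose $|u|,|u'|\le1$, and that $|u-u'|$, $|b-b'|$, $u^Tb$, and $u'^Tb'$ tend to zero. Then
$$\|\phi(u^T\cdot)e_b-\phi(u'^T\cdot)e_{b'}\|\to0.\tag{23}$$
Indeed, by (2), this is the norm of $\phi(u^Tb'+u^Tz)e_{b-b'}(z)-\phi(u'^Tb'+u'^Tz)$. That function depends on at most three orthonormal coordinates, so dominated convergence applies.

*Lower bound.* Take $U=H_{[S']}/\sqrt\kappa$ and $s_0=(x_{0,1},\dots,x_{0,S},0)^T$. Then $\beta=1$ and $b=\sqrt\kappa\,s_0$. Choosing $T=\{l:p_l\ge r\}$ and using $r_t\ge tr$ shows that $\Lambda_r\subseteq\Lambda(U)$.

By (23), $G(Uz)e_b(z)$ differs in norm by $o_P(1)$ from $\phi(z_k)e_{s_0}(z)$. The squared normalized Taylor coefficients of the latter are the $W_p$. Hence
$$B^U_\gamma+\gamma^2(x_0)\ge X-o_P(1).\tag{24}$$

*Upper bound.* Apply Section V-A with $\zeta_l=\omega$ and equal block dimensions $d_0=\lfloor M/(2S')\rfloor$. Put $a'=\sum_{l\le S}x_{0,l}v_l$ and $F_0=\phi(v_k^T\cdot)e_{a'}$. By (14),
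$$|Z^Tv_k-h_k|^2=2-2\omega,\qquad|Z^Ta'-a|^2\le(1+\kappa-2\omega)|x_0|^2=O_P(A^2/\sqrt M).$$
Thus (23) gives $\|Ge_a-F_0\circ Z\|=o_P(1)$. The part of $F_0$ with block degrees $p$ has squared norm $W_p$.

For $p\notin\Lambda_r$, take the type $\tau=(p_l,p_l)_l$ and define
$$\mathcal A_p=\{F\in\mathcal Y_\tau:\ \partial_{Zh_j}^{\,r+1}F=0\text{ for all }j>S'\}.$$
We claim that every $F\in\mathcal A_p$ vanishes on $ZH\mathcal X_S$. Let $|K|=S$ and $t=|K\setminus[S']|$. The polynomial $F(ZH_Ks)$ has total degree at most $rt$ in the $t$ variables $s_j$, $j>S'$. The blocks $l\notin K$ depend on these variables alone, so each monomial has degree in them at least
$$\sum_{l\in[S']\setminus K}p_l\ge\sum_l\min(p_l,r)-r(S-t)>rt.$$
The polynomial is therefore zero, as claimed.

Each $\partial_{Zh_j}^{\,r+1}F$ has components of block degrees $p-p'$ with $|p'|=r+1$. Since $D_{n-1}/D_n\le n/d_0$, the number of conditions defining $\mathcal A_p$ is at most $N(|p|/d_0)^{r+1}\prod_lD_{p_l}$. Also,
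$$\dim\mathcal Y_\tau\ge(1-|p|^2/d_0^2)\prod_lD_{p_l}.$$
By (15), the fraction of $W_p$ lying outside $\mathcal Y_\tau$ is at most $\exp(|p|^2/2d_0)-1$. By (22), this fraction and the relative codimension of $\mathcal A_p$ tend to zero uniformly over $|p|\le C'A$, for each fixed $C'$. The remaining $p$ have total weight $O(1/C')$, since $\sum_p|p|W_p=O(A)$.

Set $F_1=\sum_{p\notin\Lambda_r}P_{\mathcal A_p}F_0$. Then $\|F_0-F_1\|^2-X$ is nonnegative, and its expectation tends to zero by (16). Using $F_1\circ Z$ in (6) gives
$$V_\gamma+\gamma^2(x_0)\le X+o_P(1).$$
We combine this with (24). The terms of $X$ with $p_k=0$ sum to $\eta_0^2$ and cancel $\gamma^2(x_0)$ in the limit, which leaves the following result.

**Theorem 3.** *Let $H$ have independent columns uniform on the unit sphere, and assume (22). Let $\gamma$ be the mean of $\eta(h_k^Ty)$, where $k\notin K_0$ and $\eta$ is as above. Then both $V_\gamma$ and $B^*_\gamma$ equal*
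$$\sum_{m\ge1}\eta_m^2\,\Pr\Big\{\sum_{l\in K_0}(r-n_l)_+\ge\min(m,r)\Big\}+o_P(1),$$
*where the $n_l\sim\mathrm{Poi}(x_{0,l}^2)$ are independent. For the matched filter $\eta(s)=s$,*
$$V_\gamma=1-\prod_{l\in K_0}\Pr\{\mathrm{Poi}(x_{0,l}^2)\ge r\}+o_P(1).\tag{25}$$

For $r=1$, each probability in the sum equals $1-\prod_l(1-e^{-x_{0,l}^2})$. This is the factor obtained in [2] for $H=I$.

## VII. Numerical Results

The table evaluates the limit (25) for $S=1$. In this case $\max_KL^K_\gamma$ tends to $e^{-\xi_1^2}$ for every $r$, because the coherence of $H$ tends to zero.

| SNR $\xi_1^2/\sigma^2$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Bound (1), any $r$ | 0.368 | 0.135 | 0.018 | 0.0003 |
| Minimum variance, $r=2$ | 0.736 | 0.406 | 0.092 | 0.0030 |
| Minimum variance, $r=3$ | 0.920 | 0.677 | 0.238 | 0.0138 |
| Minimum variance, $r=5$ | 0.996 | 0.947 | 0.629 | 0.0996 |

The last three rows also apply at finite size, as lower bounds on the factor multiplying $|w_\perp|^2$ in (13). For $M=10$ and almost every $H$ with unit-norm columns, they hold once $N\ge55$, $220$, and $2002$, respectively.

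## VIII. Conclusion

In an underdetermined SLM, the bias constraint fixes transverse derivatives whose order grows with the number of columns. Including them gives a variance bound that dominates the bound of [1]. For random matrices, it yields the asymptotic minimum variance, with a staircase for polynomial $N$ and a sharp SNR threshold for superpolynomial $N$.

The error in Theorem 2 is additive, so that theorem is informative when $\mathcal E(g)=o(\rho_1)\,v(g)$. We have not determined the minimum variance in the boundary cases $\theta\to1$, $S\log N\asymp M$, and $N\asymp M^{r+1}$ with $N<\binom{M+r}{r+1}$. Theorem 1 remains valid there.
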